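# Convergence of Responsive Learning Automata: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friedman and Shenker assert that responsive learning automata α-converge to the serially undominated set when they are synchronous, and to the serially set-undominated set when they are not. We show that both assertions are false as stated, even with equal learning rates.

We then give a short proof of a corrected theorem, covering both timing models at once. In every game, after the payoffs are rescaled, the expected probability of the eliminated strategies becomes and remains polynomially small. If a single profile survives elimination, full α-convergence holds, and no rescaling is needed when the rates are comparable.

## 1 Introduction

This paper re-examines the main theorem of Friedman and Shenker [5, Theorems 5 and 6], which describes the long-run play of a group of responsive learning automata (RLAs). We give (1) a counterexample, which shows that **the theorem cannot be proved at its stated strength**, and (2) a short, self-contained proof of a corrected version.

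An RLA keeps the probability of each strategy above a fixed floor. If a strategy is temporarily very good, it drives two others down to that floor, and the automaton forgets that one of them dominates the other. When conditions change, the two climb together. In a cycling game this happens too often for the convergence claimed in [5].

The argument in [5] passes through a single-automaton lemma, a stochastic comparison lemma, several auxiliary games and a hierarchy of approximate environments. The comparison lemma turns out to be false. Our proof uses none of these steps. If $i$ dominates $j$, we follow the ratio $p_i/p_j$ directly. A large power of it shows that $p_j$ reaches the floor, and a small power of a slightly modified reciprocal shows that $p_j$ stays small. One exponential estimate then gives stability.

## 2 Domination and Set-Domination

Ratios of probabilities are the classical way to eliminate dominated strategies under the replicator dynamics [1, 11], which automata without a floor approximate [3]. Beggs [2] uses a stochastic form of the argument for Erev–Roth learning, and this is the closest precedent for our method. Induction over rounds of elimination is as in Milgrom and Roberts [9]. Nisan and Zerah [10] give a short recent version, which assumes that each learner avoids dominated strategies; here that property is the difficulty. Our exponential estimate follows Hajek [6] and [5, Claim 3].

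Consider a finite game with $n$ players, disjoint strategy sets $\Sigma_a$ and payoffs $\Gamma_a:\Sigma\to[0,1]$. Let $\lambda$ be the largest payoff. Against a set $S_{-a}$ of opposing profiles, $i$ *dominates* $j$ by margin $g>0$ if
$$\Gamma_a(i,s)\ge\Gamma_a(j,s)+g\qquad\text{for all }s\in S_{-a},$$
and $i$ *set-dominates* $j$ by margin $g$ if
$$\Gamma_a(i,s)\ge\Gamma_a(j,s')+g\qquad\text{for all }s,s'\in S_{-a}.$$
Repeatedly deleting dominated strategies leaves $U^\infty(\Sigma)$. Repeatedly deleting set-dominated strategies leaves $SU^\infty(\Sigma)$.

We use *beats* to mean "dominates" for synchronous play and "set-dominates" for asynchronous play. We say that $i$ beats $j$ *outside* $D$ if it does so against the opposing profiles that use no strategy in $D$.

List the deleted strategies of all players, round by round, as $j_1,\dots,j_M$, and put $D_l=\{j_1,\dots,j_l\}$. By transitivity, $j_l$ is beaten by a strategy that survives its round. We may therefore fix $i_l\notin D_l$ that beats $j_l$ outside $D_{l-1}$. Let $\gamma$ be the least of these $M$ margins.

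Call the game *separated* if, outside $D_M$, every surviving strategy beats every deleted strategy of the same player. **A game in which a single profile survives is separated**: follow the links $j_l\mapsto i_l$ until a survivor is reached. This covers the applications singled out in [5], including generalized serial games.

## 3 Responsive Learning Automata

An RLA with rate $\alpha<1/2$ holds a probability vector $p$ with every $p_s\ge\alpha/2$. It draws a strategy $I$ from $p$, receives a reward $r\in[0,1]$, and moves to
$$p'_s=\max\{(1-\alpha r)p_s,\ \alpha/2\}\quad(s\ne I),\qquad p'_I=1-\sum_{s\ne I}p'_s .$$
This is the rule of [5], rewritten. We put $p_D=\sum_{s\in D}p_s$.

**Definition 1** ([5]) *A process $x^t$ α-converges to 0 if there are positive constants $\beta,b_1,b_2,b_3,q$ such that, for all small $\alpha$:*

- **(C1)** $\limsup_{T\to\infty}\frac1T\int_0^TP[x^t>\sqrt\alpha]\,dt<\alpha$.
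- **(C2)** *The first time $\tau_f$ with $x^t\le\beta\alpha$ has $E\tau_f\le b_1\alpha^{-q}$.*
- **(C3)** *If $x^0\le\beta\alpha$, the first time $\tau_r$ with $x^t\ge\sqrt\alpha$ has $E\tau_r\ge b_2e^{b_3/\sqrt\alpha}/\alpha$.*

All our results hold uniformly in the initial state. The first recovers the intended content of [5, Theorems 1 and 2].

**Theorem 1** *Let $D$ be a proper subset of the strategies of a single RLA. Suppose that at every step, given the past, the mean reward of each strategy outside $D$ exceeds that of each strategy in $D$ by a fixed positive amount. Then $p^t_D$ α-converges to 0.*

## 4 Multiple Learning Automata

Now let each player $a$ be an RLA with rate $\alpha_a$. Write $\alpha$ for the largest rate and $\alpha_{\min}$ for the smallest. Let $x^t=p^t_{D_M}$ be the probability of the deleted strategies, summed over the players.

The main theorem of [5] says that $x^t$ α-converges to 0 in every game, provided $\alpha_{\min}>\alpha^m$ for a fixed $m$. It is worded player by player and does not specify which rate enters Definition 1. We use the group total and the largest rate, as its proof does. These readings all coincide in our counterexample.

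### 4.1 Synchronous Automata

Here the players draw independently at each integer time and receive the resulting payoffs.

Let $\epsilon=10^{-3}$ and consider the following game.

- Players 1 and 2 each choose $+$ or $-$. Player 1 receives $\epsilon$ if they match, and player 2 receives $\epsilon$ if they do not. The loser receives 0.
- Player 3 has strategies $i,j,w$. Strategy $i$ always pays $10\epsilon$ and $j$ always pays $9\epsilon$. Strategy $w$ pays $20\epsilon$ if player 1 chooses $+$, and 0 otherwise.

Under either kind of domination only $j$ is deleted, so $x^t=p^t_j$. The device of adding a slightly inferior twin to a cycling game is taken from Hofbauer and Sandholm [7]. Mertikopoulos and Viossat [8] use it for dynamics that favor rare strategies, as the floor does here.

**Theorem 2** *In this game, with all rates equal to $\alpha$ and from any initial state, $E\tau_r=O(\alpha^{-2}\log(1/\alpha))$ and*
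$$\frac1\alpha\,\liminf_{T\to\infty}\frac1T\int_0^TP[x^t>\sqrt\alpha]\,dt\longrightarrow\infty\qquad\text{as }\alpha\to0 .$$

Thus (C1) and (C3) both fail, and [5, Theorem 5] is false. So are Theorems 3 and 4 there, since players 1 and 2 form a non-predictive environment.

The example also locates the error. By the comparison lemma [5, Lemma 2], lowering the payoff of $w$ to zero could only make $p_j$ stochastically larger. But Theorem 1 applies after that change, so the lemma would imply (C1).

The corrected theorem uses one of two hypotheses.

- **(A)** $\alpha_{\min}\ge\rho\alpha$ for a fixed $\rho>0$.
- **(B)** $\alpha_{\min}\ge\alpha^m$ for a fixed $m\ge1$, and $\gamma>2\lambda^2$.

Hypothesis (A) allows any normalized payoffs. Hypothesis (B) allows all the rates considered in [5] and restricts only the normalization. Every game satisfies $\gamma>2\lambda^2$ once its payoffs are multiplied by a small constant, and this changes no domination relation.

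**Theorem 3** *For synchronous RLAs and small $\alpha$, let $x^t$ be the total probability of the strategies outside $U^\infty(\Sigma)$.*

*(a) Under (A), condition (C2) holds in every game.*

*(b) Under (B), in every game there are $c,C>0$ such that $Ex^t\le C\alpha^c$ for all $t\ge C\log(1/\alpha)/\alpha_{\min}$.*

*(c) Under either (A) or (B), if the game is separated then $x^t$ α-converges to 0.*

By Markov's inequality, (b) gives (C1) with smaller exponents. The game of Theorem 2 satisfies both (A) and (B). Hence the original exponents cannot be restored, and separation cannot be dropped from (c).

### 4.2 Asynchronous Automata

Here player $a$ holds each draw for a period of length $T_a$, which does not depend on the rates. Her reward is any weighted average of her payoffs during that period. At a common instant, updates precede draws and the draws are independent.

**Theorem 4** *Theorem 3 holds for asynchronous RLAs, with set-domination in place of domination and $SU^\infty(\Sigma)$ in place of $U^\infty(\Sigma)$.*

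Theorem 2 remains true with periods $(T_1,T_2,T_3)=(1,1,2)$, as we check at the end of its proof. So [5, Theorem 6] is also false as stated.

## 5 Conclusions

Under (A) or (B), responsive automata converge in the strong sense of [5] whenever elimination leaves a single profile. When play can cycle among the survivors, dominated strategies may return in bursts, and only a weaker statement is true.

We have not shown that (A) or (B) is necessary. In particular, we leave open whether (a) holds without (A), whether (b) holds without the condition on the payoffs, and whether (c) holds when both hypotheses fail.

## A Appendix

Throughout, $\alpha$ is small. Constants $C$ may change from line to line and depend only on the game, the periods, $\rho$ and $m$. The estimates hold from any configuration, even one with plays in progress, so we may restart them at stopping times. Synchronous play has all periods equal to 1.

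When following player $a$, we number her periods $k=0,1,\dots$ and write $E_k$ for expectation given the history just before her $k$th draw. A prime marks a value one period later. We write $\mu_s=E_k[r\mid I=s]$. Because of the floor, an update multiplies any probability by at most 3.

### A.1 Lemma 1

**Lemma 1** *Let $\kappa=1-\alpha_ar$. Then $p'_s\ge\kappa(1+u_s)p_s$, with equality if $s=I$ or $p_s\ge\alpha_a$, where*
$$u_s=0\quad(s\ne I),\qquad u_I=(1+O(\alpha))\,\alpha_ar/p_I .$$
*In particular, $E_ku_s=(1+O(\alpha))\alpha_a\mu_s$ and $0\le u_s\le2\lambda+O(\alpha)$.*

Proof: For $s\neq I$, the excess $p'_s-\kappa p_s$ lies in $[0,\alpha_arp_s]$ and vanishes if $p_s\ge\alpha_a$. It is therefore at most $\alpha_a^2r$. Summing gives $p'_I=\kappa p_I+(1+O(\alpha))\alpha_ar$. $\square$

### A.2 Lemma 2

Fix a set $D$ of strategies. A period of player $a$ is *spoiled* if an opponent uses a strategy in $D$ during it. Let $\delta$ be the maximum over $s$ of the probability of this event, given the past and $I=s$.

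**Lemma 2** *(i) If $i$ beats $j$ outside $D$ by margin $g$, then*
$$E_k[r\mathbf 1_{\rm unspoiled}\mid I=i]-E_k[r\mathbf 1_{\rm unspoiled}\mid I=j]\ge g-\delta,$$
*and hence $\mu_i-\mu_j\ge g-2\delta$.*

*(ii) If no play from $D$ is in progress, then $\delta\le Cp_D$. In all cases $E_k\delta_{k+d}\le Cp_D$, where $d$ is a constant and $p_D$ is taken at the start of period $k$.*

Proof: (i) In synchronous play the opposing profile is independent of $I$, so the difference is at least $g(1-\delta)$. In asynchronous play there is $v\in[g,1]$ such that an unspoiled period pays at least $v$ for $i$ and at most $v-g$ for $j$. The difference is then at least $v(1-\delta)-(v-g)$.

(ii) A bounded time interval contains boundedly many draws and updates. Each of these draws, given everything before it, therefore falls in $D$ with probability at most $Cp_D$. This proves the first statement. For the second, take $dT_a>\max_bT_b$. Every play in progress at the start of period $k+d$ was then drawn after period $k$ began. So one of them lies in $D$ with probability at most $Cp_D$, and otherwise the first statement applies. $\square$

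### A.3 Proof of Theorems 3 and 4

When treating $j_l$, we write $j=j_l$ and $i=i_l$, and let $a$ be their owner.

**Part (a).** We make an attempt consisting of $M$ stages. At the start of stage $l$, each strategy in $D=D_{l-1}$ has probability at most $\alpha$ and none is in progress. The stage *fails* if anyone draws from $D$; until then these probabilities cannot increase. It *succeeds* if, before failure, player $a$ is about to draw and $p_j\le\alpha$. Stage $l+1$ can then start.

The wait for her first draw causes failure with probability $O(\alpha)$, and so does each later period. Put $F=p_i/p_j$. While the stage is undecided we have $p_j>\alpha_a$. Since $u_iu_j=0$, Lemma 1 and Bernoulli's inequality give, for $K\ge1$,
$$(F'/F)^K\ge\Big(\frac{1+u_i}{1+u_j}\Big)^K\ge1+K(u_i-u_j).$$
As $i,j\notin D$, Lemma 2 yields
$$E_k\big[(F'/F)^K\mathbf 1_{\rm no\ failure}\big]\ge1-C\alpha+K\alpha_a\gamma/2\ge1+\alpha,$$
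where (A) lets us choose $K$ to be a constant. So $(1+\alpha)^{-k}F_k^K$, set to zero on failure and stopped on success, is a submartingale.

Let $f=\alpha_a/2$, so that $f\le F\le1/f$. Then
$$f^K\le f^{-K}\big(P[\text{success within }N\text{ periods}]+(1+\alpha)^{-N}\big).$$
For $N=\lceil\alpha^{-2}\rceil$, the probability is at least $f^{2K}/2$. The whole attempt thus takes time $O(\alpha^{-2})$ and reaches $x^t\le M\alpha$ with probability at least $\alpha^C$. Repeating attempts proves (C2).

**Part (b).** We prove the bound for $p_{D_l}$ by induction on $l$, the case $l=0$ being trivial. Suppose it holds for $D=D_{l-1}$ with exponent $c\le1$. Put
$$\theta=(\gamma-2\lambda^2)/3,\qquad V=p_j/p_i^{1-\theta}.$$
If $p_j\ge\alpha_a$, Lemma 1 gives
$$V'/V\le(1+u_j)(1+u_i)^{\theta-1}\le1+u_j-(1-\theta)u_i+u_i^2 .$$
By Lemma 2(i) it follows that
$$E_kV'/V\le1+\alpha_a\big(\mu_j-\mu_i+\theta+2\lambda^2+O(\alpha)\big)\le1-\alpha_a(\theta-2\delta).$$
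If instead $p_j<\alpha_a$, then $V\le2\alpha^\theta$. Also $E_kV'/V\le1+3\alpha_a$, because $E_kp'_j\le(1+\alpha_a)p_j$ and $p'_i\ge(1-\alpha_a)p_i$.

Let $\eta=c/(2m)$ and $W=V^\eta$, so that $p_j\le W\le2\alpha^{-c/2}$. By concavity, $W'/W\le1+\eta(V'/V-1)$. In both cases, therefore,
$$E_kW'\le(1-\eta\theta\alpha_a)W+C\alpha_a\big(\alpha^{-c/2}\delta+\alpha^{\eta\theta}\big).$$
By induction and Lemma 2(ii), $E\delta\le C\alpha^c$ after time $C\log(1/\alpha)/\alpha_{\min}$. Take expectations and iterate for a further $C\log(1/\alpha)/\alpha_a$ periods. From then on $Ep_j\le EW\le C\alpha^{\eta\theta}$, which completes the induction.

**Part (c).** Let $D=D_M$, and let $g$ be the least margin in the definition of separation. Fix $h>0$ and $T\ge1$, and let $\sigma$ be the first time that $x^t\ge h$. For player $a$, let $\xi$ be her probability of $D$, and let $\nu$ be the number of her periods that start before $\min(\sigma,T)$.

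**Claim 1** *There is a constant $h_0\in(0,1/2]$ such that, for $h\le h_0$ and $0<\eta\le g/8$, the process $W=e^{\eta\xi/\alpha_a}$ satisfies*
$$EW_\nu\le Ce^{\eta x^0/\alpha_a}+\eta\,E\sum_{k<\nu}W_k\,(C\alpha_a-g\xi_k/8).$$

Proof: Let $Y=(\xi'-\xi)/\alpha_a$. If $I\in D$, then $0\le Y\le r(1-\xi)$. Otherwise $-\xi\le Y\le\min(0,-r\xi+C\alpha_a)$. So $|Y|\le1$ and $E_kY^2\le2\xi$. For $\xi\le1/2$, summing over her strategies and using Lemma 2(i),
$$E_kY\le\sum_{i\notin D,\ j\in D}p_ip_j(\mu_j-\mu_i)+C\alpha_a\le(2\delta-g/2)\xi+C\alpha_a .$$
Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$E_kW'-W\le\eta W\big((2\delta-g/4)\xi+C\alpha_a\big).$$
Sum this over $k<\nu$, noting that $W_0\le e^{1+\eta x^0/\alpha_a}$. It remains to absorb the terms in $\delta$. The quantity $Z=W\xi$ grows by a factor of at most 9 per period, so Lemma 2(ii) gives
$$E\sum_{k<\nu}Z_k\delta_k\le C\,EW_0+9^dE\sum_{k<\nu}Z_k\delta_{k+d}\le C\,EW_0+Ch\,E\sum_{k<\nu}Z_k .$$
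Choose $h_0$ with $2Ch_0\le g/8$. $\diamond$

**Claim 2** *Let $b=g/(16n)$. If $h\le h_0$ and $x^0\le h/(2n)$, then*
$$P[\sigma\le T]\le CTe^{-bh/\alpha}\qquad\text{and}\qquad E\int_0^{\min(\sigma,T)}x^t\,dt\le C/\alpha_{\min}+C\alpha T .$$

Proof: Take $\eta=g/8$ in Claim 1. The summands are bounded above by a constant, so $EW_\nu\le CTe^{\eta h/(2n\alpha_a)}$. If $\sigma\le T$, some player has $\xi_\nu\ge h/n-\alpha_a$. Markov's inequality, summed over the players, gives the first bound.

Now take $\eta=\alpha_a$. Then $1\le W\le e$, so $E\sum_{k<\nu}\xi_k\le C/\alpha_a+C\alpha_aT$. Summing over the players gives the second bound. $\diamond$

Condition (C3) follows, for any fixed $\beta$, from the first bound with $h=\sqrt\alpha$ and $T=e^{b/\sqrt\alpha}/(2C)$.

Under (A), condition (C2) is part (a). Under (B), part (b) brings $x^t$ below $h_0/(2n)$ in polynomial time with probability at least $1/2$. Restart there with $h=h_0$ and $T=\alpha_{\min}^{-2}$. Claim 2 gives $P[\sigma\le T]\le1/4$ and $P[\sigma>T,\ \tau_f>T]\le C/\beta$. For a large constant $\beta$ we get $P[\tau_f\le T]\ge1/2$, and repetition proves (C2).

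Finally, for $t\ge L=\alpha^{-q-2}$, restart at time $t-L$. By (C2), $x$ falls to $\beta\alpha$ by time $t$, except with probability $b_1\alpha^2$. By Claim 2, it then returns to $\sqrt\alpha$ within time $L$ with probability at most $CLe^{-b/\sqrt\alpha}$. Hence $P[x^t>\sqrt\alpha]=O(\alpha^2)$, which proves (C1). $\square$

### A.4 Proof of Theorem 1

List $D$ in any order and let each $i_l$ be any strategy outside $D$. The proofs of (a) and (c) under (A) use the game only through Lemma 2. Here $n=1$, so (A) holds, and Lemma 2 holds by hypothesis with $\delta=0$. $\square$

### A.5 Proof of Theorem 2

Put $\Lambda=\log(1/\alpha)$. Call a state *low* if one of the four probabilities of players 1 and 2 is below $\alpha$. Let $\Pi$ be the product of these four probabilities. Such products are a standard tool for cyclic games; see, for example, [4].

**Claim 3** *In a state that is not low, $E_k\Pi'=(1-\alpha^2\epsilon^2)\Pi$. From any state, a low state is reached within $C\Lambda/\alpha^2$ steps with probability at least $1/2$.*

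Proof: Exactly one of the two players is rewarded. If her draw had probability $p$, then
$$\Pi'/\Pi=(1-\alpha\epsilon)(1-\alpha\epsilon+\alpha\epsilon/p).$$
Summing over the four profiles gives $E_k[1/p]=2$, which proves the identity. Since $\Pi\ge\alpha^4$ outside the low states, the chance of avoiding them for $t$ steps is at most $\alpha^{-4}(1-\alpha^2\epsilon^2)^t$. $\diamond$

**Claim 4** *Fix $R\ge20$. For small $\alpha$ and from any low state, with probability at least $1/2$ we have $p_j>\sqrt\alpha$ on at least $R\Lambda/\alpha$ of the next $R\Lambda/(\alpha\epsilon)$ steps.*

Proof: Measure time in units of $\Lambda/(\alpha\epsilon)$ steps, and put $y_s=\Lambda^{-1}\log p_s$ on $[0,R]$.

*Passing to a limit.* By Lemma 1 and its proof, the increments of $\log p_s$ have conditional mean and second moment $O(\alpha)$. So the interpolated drift part of $y_s$ is uniformly Lipschitz. By Doob's inequality, all the martingale parts stay within $\Lambda^{-1/4}$ of zero with probability tending to one.

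If the claim failed, there would be a sequence of such sample paths, with $\alpha\to0$, each having too few steps with $p_j>\sqrt\alpha$. By Arzelà–Ascoli, a subsequence converges uniformly to a Lipschitz path, again written $y$. Its coordinates lie in $[-1,0]$, and each player's largest coordinate is 0. We will show that $y_j>-1/2$ for a total time of at least $0.003R=3\epsilon R$, which is a contradiction.

Along a further subsequence, the $\mu_s$ and each player's mean reward $\bar\mu=\sum p_s\mu_s$ converge weakly. Express the limits in units of $\epsilon$. Here $u_s\le0.05$, so $0.9u_s\le\log(1+u_s)\le u_s$. Lemma 1 then gives, almost everywhere,
$$\dot y_s\ge0.9\mu_s-\bar\mu,\qquad\text{and}\qquad\dot y_s\le\mu_s-\bar\mu\ \text{ where }y_s>-1. \tag{1}$$
Also $\dot y_s=0$ almost everywhere on $\{y_s=-1\}$. Where $y_s<0$, strategy $s$ has limiting probability zero.

*Players 1 and 2 keep cycling.* Put $z_a=y_{a+}-y_{a-}\in[-1,1]$. By (1), $|\dot z_a|\le1$. While $z_2\ne0$, the coordinate $z_1$ moves toward $\operatorname{sgn}z_2$ at speed at least $0.9$ until it arrives. Likewise $z_2$ moves toward $-\operatorname{sgn}z_1$. Hence $z_1$ cannot keep a strict sign for time $2.5$: within time $1.2$, $z_2$ has the opposite sign, and within another $1.2$, $z_1$ vanishes.

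The sum $|z_1|+|z_2|$ is the limit of $-\Lambda^{-1}\log\Pi$, and it is initially at least 1. Where it is below 1 the states are not low, so by Claim 3 and Jensen's inequality it cannot decrease there. It is therefore always at least 1.

Thus $|z_2|=1$ at each zero $t_0$ of $z_1$. So $z_2$ keeps its sign on $(t_0-1,t_0+1)$, and $z_1$ is strictly monotone there. The zeros are therefore alternately upward and downward crossings. At least $\lfloor(R-2)/6\rfloor\ge R/10$ downward crossings lie in $[1,R-1]$.

*Each downward crossing $t_0$ produces a burst.* On $(t_0-1,t_0)$ we have $\mu_w=20$. Put $v=y_w-\max(y_i,y_j)\in[-1,1]$. Where $v<1$, the maximum exceeds $-1$, so (1) gives $\dot v\ge18-10=8$. Hence $v(t_0)=1$, that is, $y_i(t_0)=y_j(t_0)=-1$.

On $(t_0,t_0+0.1)$ we have $\mu_w=0$ and $y_i,y_j\le-1+10(t-t_0)<0$. So player 3 has $\bar\mu=0$, and $\dot y_j\ge8.1$. Therefore $y_j>-1/2$ on $(t_0+0.07,\,t_0+0.1)$. These intervals have total length at least $0.003R$. $\diamond$

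Now divide time into blocks of $L=\lceil C\Lambda/\alpha^2\rceil$ steps, with $C$ large and independent of $R$. For small $\alpha$, Claims 3 and 4 show that each block, whatever the past, has probability at least $1/4$ of containing $R\Lambda/\alpha$ steps with $p_j>\sqrt\alpha$. Thus $E\tau_r\le4L$, and the lower time average of $P[x^t>\sqrt\alpha]$ is at least $R\alpha/(5C)$. Since $R$ is arbitrary, the theorem follows.

If player 3 has period 2, the other two players are unaffected. Her mean reward for $w$ is $20\epsilon\,p_{1+}+O(\alpha)$, and her speeds in (1) are halved. Then $\dot v\ge4$ still forces $v(t_0)=1$, and the burst covers $(t_0+0.14,\,t_0+0.2)$. The rest is unchanged. $\square$
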